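# Protected Average Consensus Against Optimal Intermittent Eavesdroppers with a Network-Independent Mean Bit-Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average consensus over digital links when an eavesdropper intercepts each packet independently with probability $\gamma<1$. The eavesdropper knows the network and the protocol and may use any estimator. We show that quantized innovations protect the agents, without secret keys, if the agents add decaying Gaussian noise and draw the steps of a dithered zooming quantizer at random.

Let the weight matrix be lazy and doubly stochastic, with second singular value $\lambda$, and let the initial noise level be at least the root-mean-square initial state. For every $\eta\in(\max\{\lambda,\sqrt\gamma\},1)$, the agents reach the exact average at rate $\eta^k$ with variable-length packets of bounded mean length. The relative entropy between the eavesdropper's complete observations under two initial states is at most a constant times their squared distance, measured in units of the noise. For i.i.d. Gaussian initial states, every linear function of the trajectory retains a fixed fraction of its variance. All constants depend only on the margins in the conditions on $\eta$, and not otherwise on the network.

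We also prove two converses. No innovation protocol with $\eta\le\sqrt\gamma$ satisfies such a relative entropy bound. If the steps are powers of two, or shrink by a Pisot ratio, then almost every pair of initial states can be distinguished with certainty, at any precision.

## I. Introduction

Agents that run a consensus protocol broadcast ever better approximations of the value on which they will agree. An eavesdropper therefore needs only one late packet to learn, for example, a rendezvous point. A simple countermeasure is to broadcast increments, or *innovations*. A neighbor that receives all of them can add them up, while an eavesdropper that misses one is left with an unknown offset.

Whether this works against a capable eavesdropper is a delicate question. The innovations are tied together by the dynamics, so missing ones may be computable from the others. On a digital link they also lie on a grid, so the unknown offset has arithmetic structure. This paper shows when and how both effects can be overcome.

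### A. Previous Work

Maity and Tsiotras [1] introduced innovation-communication consensus (ICC) and a quantized version of it. They obtained the protection level $(1-\gamma)^2$ for adversaries that do not know the weights and that each follow one agent. This level is computed for the estimator that replaces missed innovations by zero. Their sufficient packet length grows like $\frac12\log_2N+\log_2\frac1{1-|\lambda_2|}$, where $N$ is the number of agents and $\lambda_2$ is the second eigenvalue of the weight matrix. Their quantizer also perturbs the consensus value.

Maity and Mai [3] treated general convergent dynamics against a parametric family of estimators, leaving more general and cooperating adversaries for future work. The state-secrecy codes of [2] withstand the optimal estimator, but concern one sensor with real-valued packets.

Zooming quantizers that give exact average consensus appear in [4], [5], without an eavesdropper. Dither goes back to [6] and was applied to consensus in [7]. Mo and Murray [8] hide initial states with decaying noise that preserves the average, but do not hide the average itself. When all packets are overheard, exact convergence is incompatible with differential privacy [9].

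Missed packets can also be distilled into keys [10] for later encryption. That is a different architecture, and our converses do not restrict it.

### B. Motivation and Contribution

The program of [1] is to protect all states at all times, at finite bit-rate, without encryption, and at a level independent of the network. We carry it out against a fully informed optimal adversary, with the bit-rate measured by mean packet length.

First, we observe that such an adversary defeats ICC with probability at least $1-(1-\gamma)^N$ when the weight matrix is invertible. Second, we give a randomized innovation protocol that reaches the exact average with a mean packet length independent of the network. Third, and mainly, we bound its total leakage over infinite time uniformly over networks. For Gaussian initial states we also bound the adversary's error on every state from below. Fourth, we show that $\eta^2>\gamma$ is the exact speed limit for this leakage bound. Fifth, we show that the bound fails for dyadic and Pisot step sizes.

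The update rule, the noise and the dither come from [4]–[8]. The new ingredients are the random steps and the analysis of the optimal adversary under quantization. That analysis concerns a Gaussian vector observed modulo a lattice, a setting studied for the free field in [12]. It uses an inequality of Regev and Stephens-Davidowitz [11], a Peierls-type estimate, and fractional moments in the spirit of [15]. Our Pisot attack follows Erdős's argument for Bernoulli convolutions [13]. The idea that random contraction ratios remove such resonances appears in [14].

Sections II and III describe the model, and Section IV examines ICC. Section V contains the protocol and the main results, Section VI the converses, and Section VII concludes. Proofs are collected in the Appendices.

## II. Background and Preliminaries

### A. Classical Linear Consensus

There are $N\ge2$ agents with scalar states on a strongly connected digraph. Agent $i$ hears the agents $j\in\mathcal N_i$ and assigns them gains $\kappa_{ij}>0$. The matrix $L$ has these off-diagonal entries, zeros elsewhere off the diagonal, and unit row sums. The classical protocol is $x(k+1)=Lx(k)$. Put
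$$J=\tfrac1N\mathbf 1\mathbf 1^{\mathsf T},\qquad \lambda=\|L-J\|,\qquad \bar x=\tfrac1N\mathbf 1^{\mathsf T}x(0).$$

**Assumption 1.** $L$ is doubly stochastic, $\|2L-I\|\le1$, and $\lambda<1$.

This holds for every doubly stochastic $L$ that is lazy, meaning $L_{ii}\ge1/2$. Laziness can always be arranged by halving the gains. For symmetric $L$ we have $\lambda=|\lambda_2|$.

### B. Consensus with Quantized Measurements

At each time, each agent sends one integer $q$ to its outgoing neighbors. A sign bit followed by the Elias gamma code of $|q|+1$ represents it with
$$\operatorname{len}(q)\le2\log_2(1+|q|)+2$$
bits. The *mean bit-rate* at time $k$ is the expected length averaged over the agents.

Agents have private randomness. They also have *public* randomness, which the adversary knows as well.

## III. Consensus in the Presence of an Optimal Adversary

### A. Adversarial Eavesdropping Model

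As in [1], the packet of agent $i$ at time $k$ is intercepted when $\mu_i(k)=1$. The $\mu_i(k)$ are i.i.d. Bernoulli variables with mean $\gamma\in(0,1)$, independent of everything the agents do. Neither the content nor the length of a missed packet is observed.

A single adversary pools all interceptions and knows $L$ and the protocol. Its *view* $Z$ consists of $\mu$, the public randomness, and all intercepted packets over infinite time. Let $P_x$ be the law of $Z$ when $x(0)=x$.

### B. Leakage and $\epsilon$-Protection

Write $D(\cdot\|\cdot)$ for relative entropy in nats.

**Definition 1.** A protocol has *leakage at most* $\varrho$ if
$$D(P_x\|P_{x'})\le\varrho\,\|x-x'\|^2\qquad\text{for all }x,x'\in\mathbb R^N.$$

This is a relative entropy form of differential privacy [16], and it involves no prior. For comparison, publishing $x$ once with additive $\mathcal N(0,\sigma^2I)$ noise has leakage $1/(2\sigma^2)$. By Pinsker's inequality, leakage $\varrho$ implies $(0,\sqrt{\varrho/2})$-differential privacy for initial states at distance at most one.

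A mean-square bound valid for all estimators needs a prior, since the adversary could simply guess a fixed initial state. For random $x(0)$, write $\operatorname{mmse}(\Phi)=\mathbb E(\Phi-\mathbb E[\Phi\mid Z])^2$.

**Definition 2.** A protocol is *$\epsilon$-protected* for a given prior if $\operatorname{mmse}(\Phi)\ge\epsilon\operatorname{Var}\Phi$ for every finite linear combination $\Phi$ of the states $x_i(k)$.

For centered states this gives $\mathbb E\|x(k)-\hat x^{\rm ad}(k)\|^2\ge\epsilon\,\mathbb E\|x(k)\|^2$ for every $k$ and every estimator $\hat x^{\rm ad}(k)$. This is the Bayesian counterpart of the criterion in [1]. Definition 2 also covers individual states, relative positions and $\bar x$.

## IV. Deterministic Innovations Give Vanishing Protection

In unquantized ICC, agent $i$ first sends $x_i(0)$ and then the increments of $x_i(k)$, where $x(k+1)=Lx(k)$.

**Proposition 1.** *If $L$ is invertible, the adversary recovers the whole ICC trajectory with probability at least $1-(1-\gamma)^N$. Hence, for a nondegenerate Gaussian prior, ICC is not $\epsilon$-protected for any $\epsilon>(1-\gamma)^N$.*

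*Proof.* See Appendix A.

## V. Innovation Communication with Random Steps

### A. Design of the Quantizer

Fix a noise level $\sigma>0$, a zoom factor $\eta\in(0,1)$ and a precision $K\ge1$. Put $\sigma_k=\sigma\eta^k$.

> **Algorithm 1: Random-Step ICC (RICC).** Set $y_i(-1)=0$. At each time $k\ge0$, every agent $i$ does the following. All draws are independent.
>
> 1. Draw a private $g_i(k)\sim\mathcal N(0,\sigma_k^2)$.
> 2. Read public $u_i(k)\sim\mathrm U[-\frac12,\frac12)$ and $\omega_i(k)\sim\mathrm U[1,2]$. Set $\Delta_i(k)=\sigma_k/(K\omega_i(k))$.
> 3. Send the integer
> $$q_i(k)=\Big\lfloor\frac{x_i(k)+g_i(k)-y_i(k-1)}{\Delta_i(k)}+u_i(k)+\frac12\Big\rfloor .$$
> 4. For $j\in\mathcal N_i\cup\{i\}$, set $\xi_j(k)=\Delta_j(k)(q_j(k)-u_j(k))$ and $y_j(k)=y_j(k-1)+\xi_j(k)$.
> 5. Update $x_i(k+1)=x_i(k)+\sum_{j\in\mathcal N_i}\kappa_{ij}(y_j(k)-y_i(k))$.

For $\delta\in(0,1)$, call $\eta$ *$\delta$-admissible* if
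$$\eta^2\ge\gamma+\delta,\qquad 1-\eta^2\le(1-\delta)(1-\lambda^2).\tag{1}$$
Every $\eta\in(\max\{\lambda,\sqrt\gamma\},1)$ is admissible for some $\delta$. On every network satisfying Assumption 1, the choice
$$\eta^2=\tfrac12\big(1+\max\{\gamma,\lambda^2\}\big)\tag{2}$$
is admissible with the same $\delta=(1-\gamma)/2$.

Throughout, $C$ denotes a constant that depends **only on $\delta$** and may change between occurrences. For a sequence $a(0),\dots,a(n)$, extended by zero to negative times, put
$$\|a\|_\eta^2=\sum_{k=0}^n\eta^{-2k}\|a(k)\|^2,\qquad\nabla a(k)=a(k)-a(k-1).$$

**Lemma 1.** *(i) RICC satisfies*
$$x(k+1)=x(k)+(L-I)y(k),\qquad y=x+v,\qquad\xi=\nabla y,\tag{3}$$
*with $v=g+r$. Given the steps, the $r_i(k)$ are independent, uniform on $[-\Delta_i(k)/2,\Delta_i(k)/2]$, and independent of $(x(0),g,\mu)$.*

*(ii) Under Assumption 1 and (1), every solution of (3) on $0,\dots,n$ obeys*
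$$\eta^{-2n}\|x(n)-\bar x\mathbf 1\|^2+\|\xi\|_\eta^2\le C\big(\|x(0)\|^2+\|v\|_\eta^2\big).\tag{4}$$

**Theorem 1.** *Let Assumption 1 and (1) hold, and let $\mathbb E\|x(0)\|^2\le N\sigma^2$. Then $x(k)\to\bar x\mathbf 1$ almost surely, and for all $k$,*
$$\frac1N\mathbb E\|x(k)-\bar x\mathbf 1\|^2\le C\sigma^2\eta^{2k},\qquad\frac1N\sum_i\mathbb E\operatorname{len}(q_i(k))\le2\log_2K+C .$$

*Proof.* See Appendix B for both statements.

These two proofs use the first inequality in (1) only through $\eta^2\ge\delta$. Their conclusions therefore hold, with some constant, for every $\eta\in(\lambda,1)$.

### B. Protected Consensus with Random Steps

Because the dither is public, a missed packet still reveals $\xi_i(k)$ modulo $\Delta_i(k)$. Up to time $n$, the adversary thus observes the innovations of agent $i$ modulo the lattice
$$\Lambda_i=\bigoplus_{k\le n:\ \mu_i(k)=0}\Delta_i(k)\,\mathbb Z\,e_k\subset\mathbb R^{n+1}.$$
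The following lemma is the core of the paper. It concerns one agent, whose index we drop.

**Lemma 2.** *Let $\sigma=1$, $\eta^2\ge\gamma+\delta$ and $c_0=\sqrt\delta/2$. Let $h(k)\sim\mathcal N(0,c_0^2\eta^{2k})$, $0\le k\le n$, be independent of each other and of $(\mu,\Delta)$. There are $K_1$ and $s\in(0,1]$, depending only on $\delta$, such that the following holds for $K\ge K_1$ and every $n$.*

*There are nonnegative functions $X_0,\dots,X_n$ of $(\mu,\Delta)$ with*
$$\mathbb EX_k\le C,\qquad\mathbb E[(1-\mu(k))X_k]\le CK^{-s},\tag{5}$$
*such that, conditionally on $(\mu,\Delta)$, for all $a,a'\in\mathbb R^{n+1}$,*
$$D\big(\nabla^2h+a \bmod\Lambda\ \big\|\ \nabla^2h+a'\bmod\Lambda\big)\le\frac12\sum_kX_k\,\eta^{-2k}(a_k-a_k')^2.\tag{6}$$

*Proof.* See Appendices C and D.

Without the lattice, (6) fails for large $n$. The noise $\nabla^2h$ telescopes, so summing the observations reveals $\sum_ka_k$ up to an error of order $\eta^n$. The lemma shows that the missed integers prevent this at all scales simultaneously.

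**Theorem 2 (Main Result).** *For every $\delta\in(0,1)$ there are $K_0$ and $C$ with the following property. For every $N$, every $L$ satisfying Assumption 1, every $\delta$-admissible $\eta$, every $\sigma>0$ and every $K\ge K_0$, RICC satisfies*
$$D(P_x\|P_{x'})\le\frac{C}{\sigma^2}\|x-x'\|^2\qquad\text{for all }x,x'\in\mathbb R^N.$$

*Proof.* See Appendix E.

**Theorem 3.** *The constant $K_0=K_0(\delta)$ can be chosen so that the following also holds. In the setting of Theorem 2, let $x(0)\sim\mathcal N(0,\varsigma^2I)$ with $0<\varsigma\le\sigma$.*

*(i) Every linear function $\Phi$ of $x(0)$, including $\bar x$, satisfies $\operatorname{mmse}(\Phi)\ge e^{-C\varsigma^2/\sigma^2}\operatorname{Var}\Phi$.*

*(ii) RICC is $\epsilon$-protected, with $\epsilon>0$ depending only on $\delta$.*

*Proof.* See Appendix F.

With the choice (2) and $K=K_0$, the bit-rate bound, the constant in Theorem 2 and $\epsilon$ depend on $\gamma$ alone. Multiplying $\sigma$ by $M>1$ divides the leakage bound by $M^2$ and leaves the bit-rate bound unchanged. It delays the convergence bound by only $\log M/\log(1/\eta)$ steps. The agents can thus learn the exact average while the adversary's error on it stays arbitrarily close to the prior variance. Our constants are large and have not been optimized.

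**Remark 1 (packet lengths).** A zooming quantizer needs an unbounded alphabet to meet Definition 1. Suppose that $|\xi_i(k)|\le B\eta^k$ always and that $y_i(k)\to\bar x$. With probability $\gamma^{k+1}$ the adversary then locates $\bar x$ within $B\eta^{k+1}/(1-\eta)$. Hence $D(P_x\|P_{x'})=\infty$ whenever the two averages differ.

Long packets are nevertheless rare. In the setting of Theorem 3, (4) shows that $\xi_i(k)/\sigma_k$ is sub-Gaussian with parameter $C$. By a union bound, the preassigned lengths $\log_2K+C+\frac12\log_2\ln(N(k+2)/p)$ accommodate the entire run with probability at least $1-p$.

## VI. Limits of Innovation Communication

### A. A Speed Limit

Here an *innovation protocol* is any protocol in which a number $y_i(k)$ can be computed from the public randomness and the packets of agent $i$ at times $0,\dots,k$. We measure its speed by how fast $y_i(k)$ approaches $\bar x$. The protocol may be nonlinear and randomized, and its packets may be real numbers.

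**Theorem 4.** *(i) Suppose that some agent $i$ satisfies $\mathbb E(y_i(k)-\bar x)^2\le A\eta^{2k}$ for all $k$ and all initial states in a segment $\{x+t\mathbf 1:0\le t\le a\}$, where $A,a>0$. If $\eta^2\le\gamma$, the protocol does not have finite leakage.*

*(ii) Suppose that $x(0)\sim\mathcal N(0,\varsigma^2I)$ and $\frac1N\sum_i\mathbb E(y_i(k)-\bar x)^2\le A\varsigma^2\eta^{2k}$ for all $k$. Then*
$$\frac{\operatorname{mmse}(\bar x)}{\operatorname{Var}\bar x}\le\inf_{k\ge0}\Big(AN\eta^{2k}+e^{-N\gamma^{k+1}}\Big).$$
*For fixed $A$, $\eta$ and $\gamma$ with $\eta^2<\gamma$, this bound tends to zero polynomially in $N$.*

*Proof.* See Appendix G.

Consequently, under Assumption 1 and for $\eta\in(\lambda,1)$, RICC has finite leakage at some precision **if and only if $\eta^2>\gamma$**. Constant mean bit-rate therefore reaches the same threshold that limits real-valued innovations.

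### B. Dyadic and Pisot Steps

A *Pisot number* is a real algebraic integer greater than one whose other conjugates lie in the open unit disc. The integers $2,3,\dots$ and the golden ratio are examples.

**Theorem 5.** *Let Assumption 1 hold and let $\eta\in(\lambda,1)$. Replace the random steps of Algorithm 1 by common deterministic steps $\Delta_k$, where either*

*(a) $\Delta_k$ is $\sigma_k/K$ rounded down to a power of two, or*

*(b) $\Delta_k=\sigma_k/K$ and $1/\eta$ is a Pisot number.*

*Then for all $\gamma\in(0,1)$, $\sigma>0$, $K\ge1$ and $x\in\mathbb R^N$, the laws $P_x$ and $P_{x'}$ are mutually singular for Lebesgue-almost every $x'$.*

*Proof.* See Appendix H.

Thus neither more noise nor more bits gives these quantizers finite leakage. The theorem concerns testing over infinite time, and it makes no claim about mean-square error.

## VII. Conclusion

Under Assumption 1 and (1), innovation communication reaches the exact average and protects it from an informed optimal eavesdropper, at a mean bit-rate that does not grow with the network. For Gaussian initial states it protects the entire trajectory. Finite leakage requires $\eta^2>\gamma$, and it depends on the arithmetic of the quantizer steps.

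We do not know whether the deterministic steps $\sigma_k/K$ give finite leakage for almost every admissible $\eta$. We also do not know whether Theorem 3 has an analogue for a zooming quantizer with a fixed finite alphabet.

## Appendix A: Proof of Proposition 1

Almost surely there is a positive time at which all $N$ packets are intercepted. The adversary then knows $L^k(L-I)x(0)$ for some known $k$, and hence $(L-I)x(0)$. By strong connectivity, this determines $x(0)$ up to a multiple of $\mathbf 1$. Any intercepted initial packet fixes that multiple.

All initial packets are missed with probability $(1-\gamma)^N$, independently of $x(0)$. Using the prior mean on that event gives the second claim. ∎

## Appendix B: Proofs of Lemma 1 and Theorem 1

*Lemma 1(i).* Put $r=y-x-g$, so that (3) holds. Condition on $x(0)$, $g$, $\mu$, all steps and all earlier dithers. The fraction $a$ in step 3 is then fixed, and
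$$r_i(k)/\Delta_i(k)=\lfloor a+u_i(k)+\tfrac12\rfloor-a-u_i(k)$$
is uniform on $(-\frac12,\frac12]$, independently over $i$. Induction on $k$ gives the claim.

*Lemma 1(ii).* Equation (3) preserves the average. At a fixed time put
$$z=x-\bar x\mathbf 1,\qquad y^\perp=(I-J)y,\qquad p=(I-L)y^\perp,$$
$$G=\|y^\perp\|^2-\|Ly^\perp\|^2=2\langle y^\perp,p\rangle-\|p\|^2.$$
Assumption 1 gives $\|y^\perp-2p\|\le\|y^\perp\|$, hence $G\ge\|p\|^2$. Also $G\ge(1-\lambda^2)\|y^\perp\|^2$.

The next value of $z$ is $z^+=z-p$, and $z=y^\perp-(I-J)v$. Therefore
$$\|z^+\|^2=\|z\|^2-G+2\langle v,p\rangle,$$
and (1) gives
$$(1-\eta^2)\|z\|^2\le(1-\delta)(\sqrt G+\|v\|)^2 .$$
Combining these,
$$\|z^+\|^2-\eta^2\|z\|^2\le-\delta G+4\sqrt G\,\|v\|+\|v\|^2\le-\frac\delta2\|p\|^2+\frac9\delta\|v\|^2 .$$
Multiply by $\eta^{-2(k+1)}$ and sum over $k<n$:
$$\eta^{-2n}\|z(n)\|^2+\frac\delta2\sum_{k<n}\eta^{-2(k+1)}\|p(k)\|^2\le\|x(0)\|^2+\frac9{\delta^2}\|v\|_\eta^2 .$$
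Now $\xi(0)=x(0)+v(0)$, and $\xi(k)=-p(k-1)+\nabla v(k)$ for $k\ge1$. This proves (4).

*Theorem 1.* The variables $\eta^{-t}v_i(t)$ are centered, mutually uncorrelated and independent of $x(0)$. Their variances are at most $\frac{13}{12}\sigma^2$. By (4), the vectors $\eta^{-k}z(k)$ and $\eta^{-k}\xi(k)$ in $\mathbb R^N$ are images of these variables and $x(0)$ under linear maps of norm at most $C$. Each therefore has second moment at most $CN\sigma^2$.

This gives the error bound, and its summability gives almost sure convergence. Finally, $|q_i(k)|\le2K|\xi_i(k)|/\sigma_k+\frac12$, so Jensen's inequality bounds the mean length. ∎

## Appendix C: Gaussian Vectors Modulo a Lattice

Let $\nu\sim\mathcal N(0,\Sigma)$ be nondegenerate. For a set $M$ of coordinates, let $\Lambda=\bigoplus_{k\in M}\Delta_k\mathbb Ze_k$. Give the set
$$\Lambda^*=\{\theta:\ \theta_k\in(2\pi/\Delta_k)\mathbb Z\text{ for }k\in M\}$$
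counting measure in the coordinates in $M$ and Lebesgue measure in the others. Let $\langle\cdot\rangle$ denote expectation under the probability density on $\Lambda^*$ proportional to $e^{-\theta^{\mathsf T}\Sigma\theta/2}$.

**Lemma 3.** $D(\nu+a\bmod\Lambda\,\|\,\nu+a'\bmod\Lambda)\le\frac12\big\langle(\theta^{\mathsf T}(a-a'))^2\big\rangle$.

*Proof.* Put $Q(z)=\frac12z^{\mathsf T}\Sigma^{-1}z$ and $f(z)=\sum_{l\in\Lambda}e^{-Q(z+l)}$. Up to a constant factor, $f$ is the density of $\nu\bmod\Lambda$. Poisson summation in the coordinates in $M$, with Fourier inversion in the others, gives
$$f(z)/f(0)=\langle\cos\theta^{\mathsf T}z\rangle\le1.\tag{7}$$

We use the inequality of [11],
$$f(z)^2f(w)^2\le f(0)^2f(z+w)f(z-w),\tag{8}$$
and recall its proof. For a coset $c\in\Lambda/2\Lambda$, put $F_c(z)=\sum_{l\in c}e^{-Q(z+l)/2}$. The map $(l,l')\mapsto(l+l',l-l')$ is a bijection onto the pairs that are congruent modulo $2\Lambda$. The parallelogram law therefore gives
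$$f(z)f(w)=\sum_cF_c(z+w)F_c(z-w).$$
In particular $\sum_cF_c(z)^2=f(z)f(0)$, and Cauchy–Schwarz gives (8).

Let $H=\langle\theta\theta^{\mathsf T}\rangle$. Take logarithms in (8) and expand to second order at $w=0$, using (7). This shows that the Hessian of $\log f$ is everywhere at least $-H$.

Put $d=a-a'$. Since $f$ is even and $\nu$ is symmetric, the divergence equals
$$\tfrac12\mathbb E\big[2\log f(\nu)-\log f(\nu+d)-\log f(\nu-d)\big].$$
By the Hessian bound, this is at most $\frac12d^{\mathsf T}Hd$. ∎

## Appendix D: Proof of Lemma 2

Almost surely infinitely many packets are missed. For any time $k$, let $k'<k''$ be the first two missed times strictly after $k$. Put
$$\ell_k=k''-k\ge2,\qquad\beta_k=\frac{k'-k}{k''-k'}\le\ell_k-1,\qquad\rho_k=\frac{c_0\,\eta^{k''}}{\ell_k^3}.$$
We condition on $\mu$ until Step 5.

**Step 1: a smaller noise adapted to the missed times.** The function
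$$\psi_k(t)=(t-k+1)_+-(1+\beta_k)(t-k'+1)_++\beta_k(t-k''+1)_+$$
takes values in $[0,\ell_k]$ and vanishes outside $k\le t\le k''-2$. It satisfies
$$\nabla^2\psi_k=e_k-(1+\beta_k)e_{k'}+\beta_ke_{k''}.$$
Since $\sum_{k\le t}\frac1{(t-k+1)(t-k+2)}\le1$, Cauchy–Schwarz gives, for all real $z_k$,
$$\Big(\sum_kz_k\rho_k\psi_k(t)\Big)^2\le\sum_kz_k^2\rho_k^2\ell_k^4\,\mathbf 1\{k\le t\le k''-2\}.$$
Summing over $t$ with weights $\eta^{-2t}$,
$$\Big\|\sum_kz_k\rho_k\psi_k\Big\|_\eta^2\le\sum_kz_k^2\rho_k^2\ell_k^5\eta^{-2k''}\le c_0^2\sum_kz_k^2.$$

Let $\zeta_k$ be independent standard Gaussians, and let $h^\circ=\sum_{k\le n}\zeta_k\rho_k\psi_k$, restricted to $0,\dots,n$. The last bound shows that $\operatorname{Cov}h^\circ\preceq\operatorname{Cov}h$. Thus $h$ has the law of $h^\circ$ plus an independent Gaussian vector. By data processing, it suffices to prove (6) with $\nu=\nabla^2h^\circ$ in place of $\nabla^2h$.

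The vector $\nu$ is nondegenerate, being a triangular image of $\zeta$ with nonzero diagonal. Lemma 3 applies, and the weight defining $\langle\cdot\rangle$ is $\prod_{k\le n}W_k(\theta)$, where
$$W_k(\theta)=\exp\Big(-\frac{\rho_k^2}2\big(\theta_k-(1+\beta_k)\theta_{k'}+\beta_k\theta_{k''}\big)^2\Big)$$
and $\theta_t=0$ for $t>n$.

**Step 2: cuts.** Call a missed time $t$ a *cut* of $\theta$ if $\theta_t=\theta_{t'}=0$. Let $R_k$ be the first cut strictly after $k$. It exists because every missed time after $n$ is a cut.

If $t$ is a cut, each factor $W_j$ with $j<t$ involves only coordinates before $t$ and the two zero coordinates $\theta_t,\theta_{t'}$. The other factors involve no coordinate before $t$. Reversing the signs of all coordinates before $t$ therefore preserves both the weight and the set of cuts. Hence
$$\langle\theta_k\theta_l\mathbf 1\{R_k\le l\}\rangle=0\qquad\text{for }k<l.$$
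For $k<l$, the event $R_k>l$ is the event $R_k=R_l$. So for any vector $d$,
$$\langle(\theta^{\mathsf T}d)^2\rangle=\Big\langle\sum_R\Big(\sum_{k:R_k=R}d_k\theta_k\Big)^2\Big\rangle\le2\sum_kd_k^2\,\langle\theta_k^2(R_k-k)^2\rangle,$$
by Cauchy–Schwarz and $\sum_{j\ge1}j^{-2}\le2$. This proves (6) with
$$X_k=2\eta^{2k}\langle\theta_k^2(R_k-k)^2\rangle .$$

**Step 3: the weight of a stretch without cuts.** Fix $k\le n$, and put $t_0=k$ and $t_{j+1}=t_j'$. For $m\ge1$ and $0\in S\subseteq\{0,\dots,m-1\}$, let
$$A_{m,S}=\big\{R_k=t_m\ \text{ and }\ \{j<m:\theta_{t_j}\ne0\}=S\big\}.$$
These events partition $\{\theta_k\neq0\}$. On $A_{m,S}$, each $j\in\{1,\dots,m-1\}\setminus S$ has $j+1\in S$, because $t_j$ is not a cut. So if the event is nonempty,
$$|S\setminus\{0\}|\ge(m-1)/2.\tag{9}$$

We claim that for every function $F\ge0$,
$$\langle F(\theta_k)\mathbf 1_{A_{m,S}}\rangle\le\sum_{\theta_{t_j}\ne0,\ j\in S}F(\theta_k)\prod_{j\in S}W_{t_j}(\theta).\tag{10}$$
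On the right, $\theta_{t_j}=0$ for $j\notin S$, and each sum runs over the nonzero points of $(2\pi/\Delta(t_j))\mathbb Z$. If $k$ is intercepted, the sum over $\theta_k$ is replaced by $\frac{\rho_k}{\sqrt{2\pi}}\int d\theta_k$.

To prove the claim, normalize Lebesgue measure in this way at every intercepted time. An intercepted coordinate $\theta_t$ occurs only in $W_t$, so all such coordinates with $t\ne k$ integrate out to one. The remaining factors form three groups.

* The factors with index below $k$, summed over the missed coordinates below $k$, form a Gaussian sum over a shifted lattice. The shift is linear in the missed coordinates among $\theta_{t_0},\theta_{t_1},\theta_{t_2}$. By (7), the sum is at most its value $Z_-$ at zero shift.
* The factors with index at least $t_m$, with $\theta_{t_m}=\theta_{t_{m+1}}=0$, sum to a number $Z_+$ that does not depend on earlier coordinates.
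* The factors $W_{t_j}$ with $j<m$ are each at most one, so those with $j\notin S$ may be dropped.

Thus the unnormalized left side of (10) is at most $Z_-Z_+$ times the right side. The configurations that vanish at all missed times among $t_0,\dots,t_{m+1}$ contribute exactly $Z_-Z_+$ to the normalizing constant. This proves (10).

**Step 4: averaging over the steps.** The dual lattice at a missed time $t$ is $c\,\omega(t)\mathbb Z$, where $c=2\pi K\eta^{-t}$. For every function $G\ge0$,
$$\mathbb E_\omega\sum_{p\in\mathbb Z\setminus\{0\}}G(pc\omega)=\int G(z)\sum_{\substack{p\ge1\\|z|/(2c)\le p\le|z|/c}}\frac1{pc}\,dz\le\frac2c\int G(z)\,dz .$$
This is the only place where randomness of the steps is needed.

The $\omega(t)$ are independent, so we may apply this bound to each sum in (10). The sum at time $t$ becomes the normalized integral $\frac{\rho_t}{\sqrt{2\pi}}\int d\theta_t$, at the cost of a factor
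$$\frac{2\sqrt{2\pi}}{c\rho_t}\le\frac{\ell_t^3\,\eta^{-\ell_t}}{c_0K}.$$

Assume $c_0K\ge1$, and put
$$P=\prod_{j<m}\ell_{t_j},\qquad T=t_{m+1}-k,\qquad e_m=\frac{m-1}2+1-\mu(k).$$
By (9) and $\sum_{j<m}\ell_{t_j}\le2T$, the product of the costs is at most
$$\Omega=(c_0K)^{-e_m}P^3\eta^{-2T}.$$
The remaining normalized integral equals $\mathbb EF(\Gamma_0)$. Here $\Gamma_j=0$ for $j\notin S$, and for $j\in S$,
$$\Gamma_j=(1+\beta_{t_j})\Gamma_{j+1}-\beta_{t_j}\Gamma_{j+2}+\zeta_j/\rho_{t_j}.$$

We have $1+2\beta_t\le2\ell_t$ and $1/\rho_{t_j}\le c_0^{-1}\ell_{t_j}^3\eta^{-t_{m+1}}$. Also $2\ell+\ell^3\le\ell^4$ for $\ell\ge2$. Backward induction then shows that the centered Gaussian $\Gamma_0$ has standard deviation at most $c_0^{-1}P^4\eta^{-t_{m+1}}$.

Take $F(z)=|z|^{2/s}$ with $s\in(0,1]$. Jensen's inequality gives
$$\mathbb E_\Delta\langle\theta_k^2\mathbf 1_{A_{m,S}}\rangle\le\big(\mathbb E_\Delta\langle|\theta_k|^{2/s}\mathbf 1_{A_{m,S}}\rangle\big)^s\le C_s\,\Omega^s\,c_0^{-2}P^8\eta^{-2t_{m+1}},$$
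where $C_s=(\mathbb E|\zeta_0|^{2/s})^s$. On $A_{m,S}$ we also have $R_k-k\le\sum_{j<m}\ell_{t_j}\le P$. Hence
$$\eta^{2k}\,\mathbb E_\Delta\langle\theta_k^2(R_k-k)^2\mathbf 1_{A_{m,S}}\rangle\le C_sc_0^{-2}(c_0K)^{-se_m}P^{13}\eta^{-(2+2s)T}.\tag{11}$$

**Step 5: averaging over the interceptions.** The gaps $\tau_j=t_{j+1}-t_j$ are i.i.d. and independent of $\mu(k)$, with $\mathbb P(\tau=l)=(1-\gamma)\gamma^{l-1}$ for $l\ge1$. Since $\ell_{t_j}=\tau_j+\tau_{j+1}\le2\tau_j\tau_{j+1}$,
$$P\le\prod_{j=0}^m2\tau_j^2,\qquad T=\sum_{j=0}^m\tau_j.$$

Choose $s=s(\delta)\in(0,1]$ with $(1-\delta)\delta^{-s}\le1-\delta/2$. Since $\gamma/\eta^2\le1-\delta$ and $\eta^2\ge\delta$, we get $\gamma\eta^{-2-2s}\le1-\delta/2$. Therefore
$$\mathbb E\big[2^{13}\tau^{26}\eta^{-(2+2s)\tau}\big]\le\Theta:=2^{13}\delta^{-2}\sum_{l\ge1}l^{26}(1-\delta/2)^{l-1}<\infty .$$
For each $m$ there are at most $2^{m-1}$ sets $S$. Summing (11) gives
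$$\mathbb E[X_k\mid\mu(k)]\le C\,(c_0K)^{-s(1-\mu(k))}\,\Theta^2\sum_{m\ge1}\big(2\Theta(c_0K)^{-s/2}\big)^{m-1}.$$
For $K\ge K_1=(4\Theta)^{2/s}/c_0$, the series is at most $2$. This proves (5). ∎

## Appendix E: Proof of Theorem 2

Rescale so that $\sigma=1$, let $K\ge K_1$, and fix a horizon $n$. Since $u_i(k)\equiv-\xi_i(k)/\Delta_i(k)\pmod1$, the view up to time $n$ is a fixed function of
$$\tilde Z_n=\big(\mu,\ \Delta,\ r,\ (\xi_i\bmod\Lambda_i)_{i\le N}\big).$$

We first split off a part of the noise whose effect on the packets is independent across agents. Let $\mathcal Th(k)=h(k)-Lh(k-1)$. If $x(0)=0$ and $v=\mathcal Th$, substitution shows that (3) has the solution
$$x(k)=(L-I)h(k-1),\qquad y=\nabla h,\qquad\xi=\nabla^2h .$$
Moreover,
$$\|\mathcal Th\|_\eta\le(1+1/\eta)\|h\|_\eta\le\|h\|_\eta/c_0.$$

Take the $h_i(k)$ independent with law $\mathcal N(0,c_0^2\eta^{2k})$. Then $\operatorname{Cov}\mathcal Th\preceq\operatorname{Cov}g$ on $0,\dots,n$. We may therefore write $g=\mathcal Th+w$, where $w$ is an independent centered Gaussian vector with $\operatorname{Cov}w\preceq\operatorname{Cov}g$. If $\mathcal A$ is the linear map $(x(0),v)\mapsto\xi$ defined by (3), then
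$$\xi=\nabla^2h+\mathcal A(x(0),w+r).\tag{12}$$

Let $\tilde P_{x,w}$ be the law of $\tilde Z_n$ for fixed values of $x(0)$ and $w$. By Lemma 1(i), $(\mu,\Delta,r)$ is independent of $h$, and its law does not depend on these values. Conditionally on $(\mu,\Delta,r)$, the $N$ observations $\xi_i\bmod\Lambda_i$ are independent.

Apply (6) to each agent with the deterministic difference $\mathcal A(x-x',w-w')$, add the results, and average. By (5) and (4),
$$D(\tilde P_{x,w}\|\tilde P_{x',w'})\le C\|\mathcal A(x-x',w-w')\|_\eta^2\le C\big(\|x-x'\|^2+\|w-w'\|_\eta^2\big).\tag{13}$$

Set $w'=w$ and average over $w$. Convexity and data processing give the claimed bound for the view up to time $n$. Relative entropy on an increasing sequence of $\sigma$-fields converges to its value on the generated $\sigma$-field, so the bound holds for $Z$. ∎

## Appendix F: Proof of Theorem 3

Keep the notation of Appendix E, with $\sigma=1$. For a random variable $U$, let $\|U\|_2$ be its $L^2$ norm, and define the seminorm
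$$\operatorname{err}(U)=\|U-\mathbb E[U\mid\tilde Z_n]\|_2.$$
By martingale convergence for the original view, it suffices to bound $\operatorname{err}(\Phi)$ from below, uniformly in large $n$.

**Step 1: functions of $(x(0),w)$.** Let $\Psi\neq0$ be a linear function of $\Xi=(x(0),w)$, and put $\zeta=\Psi/\|\Psi\|_2$. Write $\Xi=\Xi^\perp+d\zeta$, where $d=\mathbb E[\Xi\zeta]$ and $\Xi^\perp$ is independent of $\zeta$.

Let $|\cdot|$ be the norm on the right of (13). In this norm the covariance of $\Xi$ is at most the identity, so $|d|\le1$. If $\Psi$ depends only on $x(0)$, then $|d|=\varsigma$. By (13),
$$I(\zeta;\tilde Z_n)\le I(\zeta;\tilde Z_n\mid\Xi^\perp)\le\mathbb E\,D(\tilde P_{\Xi^\perp+d\zeta}\|\tilde P_{\Xi^\perp})\le C|d|^2 .$$
The Gaussian distortion-rate bound [18] states that $\operatorname{err}(\zeta)^2\ge e^{-2I(\zeta;\tilde Z_n)}$. This proves (i). It also shows that
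$$\operatorname{err}(\Psi)\ge e^{-C}\|\Psi\|_2.\tag{14}$$

**Step 2: decomposition.** Let $\Phi$ be as in Definition 2, and let $n$ exceed all its time indices by at least two. By linearity,
$$\Phi=\Psi+\Upsilon+\Phi_r,\qquad\Upsilon=\sum_{i,\ k\le n-2}\alpha_i(k)h_i(k),$$
where $\Psi$ is linear in $\Xi$, $\Phi_r$ is linear in $r$, and all coefficients are deterministic.

The three terms are uncorrelated. The noises $r$ and $g$ enter $\Phi$ with the same coefficients, and $\operatorname{Var}r_i(k)\le\frac1{12}\operatorname{Var}g_i(k)$. Thus
$$\operatorname{Var}\Phi\le\tfrac{13}{12}\big(\|\Psi\|_2^2+\|\Upsilon\|_2^2\big).\tag{15}$$
Since $r$ is part of $\tilde Z_n$, (14) gives
$$\operatorname{err}(\Phi)\ge e^{-C}\|\Psi\|_2-\|\Upsilon\|_2 .\tag{16}$$

**Step 3: the noise $h$ is also hidden.** Let $\mathcal F$ be generated by $\tilde Z_n$ and $\Xi$. Then
$$\operatorname{err}(\Phi)\ge\|\Upsilon-\mathbb E[\Upsilon\mid\mathcal F]\|_2.$$
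Let $\chi_i(k)$ indicate that the packets of agent $i$ at times $k,k+1,k+2$ are all missed. Put $\Upsilon'=\sum\chi_i(k)\alpha_i(k)h_i(k)$. Then
$$\|\Upsilon'\|_2\le\|\Upsilon\|_2,\qquad\mathbb E[\Upsilon\Upsilon']=(1-\gamma)^3\|\Upsilon\|_2^2\ge\delta^3\|\Upsilon\|_2^2.$$

Condition on $(\mu,\Delta,r,\Xi)$. Tilting the law of $h$ by $e^{t\Upsilon'}$ shifts $h$ by $tb$, where $b_i(k)=\chi_i(k)\alpha_i(k)c_0^2\eta^{2k}$. By (12), it shifts $\xi$ by $ta$, where $a=\nabla^2b$. By (6), the divergence of the tilted observation from the original one is at most $t^2V/2$, where
$$V=\sum_{i,k}X_{i,k}\,\eta^{-2k}a_i(k)^2.$$

Let $\varphi$ be a bounded function of the observation with $\mathbb E_0\varphi=0$, where $\mathbb E_t$ denotes the tilted conditional expectation. The variational inequality for relative entropy gives
$$t\,\mathbb E_t\varphi-\log\mathbb E_0e^{t\varphi}\le t^2V/2.$$
The terms of order $t^2$ give $2\mathbb E_0[\varphi\Upsilon']-\mathbb E_0\varphi^2\le V$. Taking the supremum over $\varphi$ and removing the conditioning yields
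$$\|\mathbb E[\Upsilon'\mid\mathcal F]\|_2^2\le\mathbb EV.$$

By the definition of $\chi$, the sequence $a$ vanishes at intercepted packets. Putting $\bar b_i(k)=|\alpha_i(k)|c_0^2\eta^{2k}$, we have
$$|a_i(k)|\le(1-\mu_i(k))\big(\bar b_i(k)+2\bar b_i(k-1)+\bar b_i(k-2)\big).$$
The sequence $\bar b$ is deterministic, and $\|\bar b\|_\eta=c_0\|\Upsilon\|_2$. The second bound in (5) therefore gives $\mathbb EV\le CK^{-s}\|\Upsilon\|_2^2$. Consequently,
$$\begin{aligned}\delta^3\|\Upsilon\|_2^2&\le\mathbb E\big[(\Upsilon-\mathbb E[\Upsilon\mid\mathcal F])\Upsilon'\big]+\mathbb E\big[\Upsilon\,\mathbb E[\Upsilon'\mid\mathcal F]\big]\\&\le\operatorname{err}(\Phi)\,\|\Upsilon\|_2+CK^{-s/2}\|\Upsilon\|_2^2 .\end{aligned}$$

Choose $K_0\ge K_1$ with $CK_0^{-s/2}\le\delta^3/2$. Then $\|\Upsilon\|_2\le2\delta^{-3}\operatorname{err}(\Phi)$. Now (16) gives $\|\Psi\|_2\le C\operatorname{err}(\Phi)$, and (15) proves (ii). ∎

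## Appendix G: Proof of Theorem 4

*(i)* Let $Q_{k,t}$ be the law of $y_i(k)$ under the initial state $x+t\mathbf 1$. The first missed packet of agent $i$ occurs at time $k+1$ with probability $(1-\gamma)\gamma^{k+1}$. On this event the adversary knows $y_i(k)$. These events are disjoint, observable and independent of the agents. The chain rule, data processing and Pinsker's inequality give
$$D(P_{x+t\mathbf 1}\|P_{x+t'\mathbf 1})\ge2\sum_{k\ge0}(1-\gamma)\gamma^{k+1}\operatorname{TV}(Q_{k,t},Q_{k,t'})^2.\tag{17}$$
By Chebyshev's inequality, $\operatorname{TV}(Q_{k,t},Q_{k,t'})\ge\frac12$ whenever $|t-t'|\ge4\sqrt A\,\eta^k$.

Fix $n$. Put $t_j=ja/M$ for $0\le j\le M$, and $n_k=\lfloor a/(5\sqrt A\,\eta^k)\rfloor$. For large $M$ and every $k\le n$, this grid contains $n_k+1$ points spaced at least $4\sqrt A\,\eta^k$ apart. The triangle inequality and Cauchy–Schwarz then give
$$\sum_{j<M}\operatorname{TV}(Q_{k,t_j},Q_{k,t_{j+1}})^2\ge\frac{n_k^2}{4M}.$$

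Suppose the leakage is at most $\varrho<\infty$. Summing (17) over neighboring grid points gives
$$\sum_{k\le n}(1-\gamma)\gamma^{k+1}n_k^2\le2\varrho Na^2 .$$
If $\eta^2\le\gamma$, the left side diverges as $n\to\infty$, a contradiction.

*(ii)* Choose uniformly an agent whose first $k+1$ packets were all intercepted, and output its $y_i(k)$. Output zero if there is no such agent, which has probability at most $e^{-N\gamma^{k+1}}$. When there is one, the chosen index is uniform and independent of the agents' variables. Since $\operatorname{Var}\bar x=\varsigma^2/N$, the bound follows.

For large $N$, take the largest $k$ with $\gamma^{k+1}\ge(\ln N)/N$. The bound becomes $O(N^{1-p}\ln^pN+N^{-1})$, where $p=\ln\eta^2/\ln\gamma>1$. ∎

## Appendix H: Proof of Theorem 5

Write $\mathrm e(z)=\exp(2\pi\mathrm iz)$. Let $\mathcal K$ be the infinite set of times $k$ with $\Delta_{k+1}<\Delta_k$. In both cases, $\sigma_k/\Delta_k\in[K,2K]$ for all $k$, and $\Delta_{k+1}/\Delta_k\le\max\{\eta,\frac12\}$ for $k\in\mathcal K$. Moreover,
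$$\varepsilon_m:=\sup_k\sum_{t<k-m}\operatorname{dist}(\Delta_t/\Delta_k,\mathbb Z)\longrightarrow0\qquad(m\to\infty).$$
In case (a), the ratios are integers. In case (b), the $j$th powers of $1/\eta$ and its other conjugates sum to an integer, so $\operatorname{dist}(\eta^{-j},\mathbb Z)$ decays geometrically.

The proof of Lemma 1 applies to deterministic steps as well. Thus, for fixed $x$ and $x'$, there is $B$ with $\mathbb E|\mathbf 1^{\mathsf T}q(t)|\le B$ for all $t$ under both initial states.

Put $Y_k=\mathbf 1^{\mathsf T}y(k+1)/\Delta_k$. Because the sum of the states is preserved,
$$Y_k=\frac{\mathbf 1^{\mathsf T}x(0)+\mathbf 1^{\mathsf T}v(k+1)}{\Delta_k}=\sum_{t\le k+1}\frac{\Delta_t}{\Delta_k}\,\mathbf 1^{\mathsf T}(q(t)-u(t)).$$
The vectors $v(k+1)$ are independent over $k$. For $k\in\mathcal K$,
$$c_k:=\mathbb E\,\mathrm e\Big(\frac{\mathbf 1^{\mathsf T}v(k+1)}{\Delta_k}\Big)=\Big(e^{-2\pi^2\sigma_{k+1}^2/\Delta_k^2}\,\frac{\sin(\pi\Delta_{k+1}/\Delta_k)}{\pi\Delta_{k+1}/\Delta_k}\Big)^N\ge c_*>0,$$
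where $c_*$ does not depend on $k$.

Fix $m$. For $k\ge m$, let $E_k$ be the event that all packets at times $k-m,\dots,k+1$ are intercepted. It has probability $p=\gamma^{N(m+2)}$. On $E_k$ the adversary can compute
$$U_k=Y_k-\sum_{t<k-m}\frac{\Delta_t}{\Delta_k}\,\mathbf 1^{\mathsf T}q(t).$$
Since $\mathbf 1^{\mathsf T}q(t)$ is an integer, $\mathbb E|\mathrm e(U_k)-\mathrm e(Y_k)|\le2\pi B\varepsilon_m$.

Summing over the first $n$ times $k\ge m$ in $\mathcal K$, define the statistic
$$A_n=\frac1n\sum_k\frac{\mathbf 1_{E_k}}{p\,c_k}\,\mathrm e\Big(U_k-\frac{\mathbf 1^{\mathsf T}x}{\Delta_k}\Big).$$
Let $\tilde A_n$ be the same sum with $Y_k$ in place of $U_k$. As $E_k$ is independent of the agents,
$$\mathbb E|A_n-\tilde A_n|\le2\pi B\varepsilon_m/c_*.$$

The terms of $\tilde A_n$ are bounded, and they are independent when their indices differ by more than $m+1$. Hence $\operatorname{Var}\tilde A_n\to0$. Under $x$, the mean of $\tilde A_n$ is $1$. Under $x'$, it is
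$$\frac1n\sum_k\mathrm e\big(\mathbf 1^{\mathsf T}(x'-x)/\Delta_k\big).$$

Weyl's metric theorem [17, Ch. 1, §4] states that if $\inf_{k\ne l}|a_k-a_l|>0$, then $(a_kt)$ is equidistributed modulo one for almost every $t$. The numbers $1/\Delta_k$, $k\in\mathcal K$, grow geometrically, so the last mean tends to zero for almost every $x'$. The exceptional set does not depend on $m$.

For such $x'$, consider the test that decides for $x$ when $|A_n|>\frac12$. By Markov's inequality, each of its error probabilities has limit superior at most $8\pi B\varepsilon_m/c_*$ as $n\to\infty$. Letting $m\to\infty$ gives $\operatorname{TV}(P_x,P_{x'})=1$. ∎
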